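# Proper Efficiency under a Cone-Separation Regularity in Nonsmooth Multiobjective Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite dimensional multiobjective programs with locally Lipschitz objectives, inequalities and equalities. Every local efficient solution satisfies the approximate strong Karush-Kuhn-Tucker (ASKKT) condition, and for regular data the cone-continuity regularity (CCR) turns this into the strong Karush-Kuhn-Tucker (SKKT) condition. We introduce the cone-separation regularity (CSR), which for regular data is strictly weaker than the CCR. Suppose that the CSR holds at the degenerate feasible points near a local efficient solution that share its objective value. We prove that the solution then satisfies an exact penalty inequality, is locally properly efficient, and is an SKKT point for the limiting subdifferential. No convexity, smoothness or error bound is assumed. Regularity at the solution alone does not give this conclusion. We also derive a strict ASKKT condition. It holds on a dense set of the nearby feasible points with the same value, and together with the CSR at a single point it is sufficient for local proper efficiency.

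**Keywords:** Multiobjective programming, sequential optimality conditions, proper efficiency, exact penalty, nonsmooth analysis.

**2020 Mathematics Subject Classification:** 90C29, 90C46, 90C30, 49J52.

## 1. Introduction

A multiplier rule for a multiobjective problem is most informative when every objective receives a positive weight. This is the strong Karush-Kuhn-Tucker (SKKT for short) condition. At an efficient solution it requires a regularity condition that involves the objectives as well as the constraints; see Maeda [13]. Its primal counterpart is Geoffrion's proper efficiency [7], which asks for bounded trade-offs. In linear problems every efficient solution is proper [12]. In nonconvex problems proper efficiency is tied to exact penalization [11].

Sequential conditions need no regularity. Andreani et al. [1] studied the approximate KKT condition, and in [2] the cone-continuity property was identified as the weakest assumption under which it yields the KKT condition. Multiobjective versions were given by Giorgi et al. [8] and, for Lipschitz data, by Tuyen et al. [18]. Mehlitz [15] developed a coderivative version and showed that the associated regularity is independent of metric subregularity.

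Feng and Li [6] introduced the approximate SKKT (ASKKT for short) condition and the cone-continuity regularity (CCR for short) for smooth problems. They also obtained proper efficiency from the ASKKT condition, under convexity and further assumptions. Maurya and Mishra [14] added approximate complementarity. Golestani [10] treated locally Lipschitz problems, showing that local efficient solutions are ASKKT points [10, Theorem 3.4] and stating that ASKKT points satisfying the CCR are SKKT points [10, Theorem 3.11]. The latter statement is correct for regular data, but not for all Lipschitz data (Example 3.4).

In these works, cone continuity is used to produce multipliers. We show that a weaker condition, imposed along the *fibre* of feasible points with the same objective value, already forces the trade-offs to be bounded. This condition, the cone-separation regularity (CSR for short), says that limits of Lagrangian subgradients meet the convex hull of the critical cone only at the origin. For locally Lipschitz data we prove the following.

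- If the CSR holds at the degenerate points of the fibre near a local efficient solution, then the solution satisfies an exact penalty inequality, is locally properly efficient, and is an SKKT point (Corollary 3.10). A weak form of the CSR along the fibre is equivalent to the penalty inequality (Theorem 3.9, the main result). The hypothesis can hold when the CCR, Maeda's generalized Guignard condition and the error bound all fail (Example 3.12). It cannot be restricted to the solution itself (Example 3.13).
- Without any regularity, a strict ASKKT condition holds on a dense subset of the fibre near a local efficient solution (Theorem 3.2). This condition and the CSR at one feasible point imply local proper efficiency, without convexity (Theorem 4.1).
- The pointwise theorem of [10] holds for all Lipschitz data after a change in the CCR that has no effect on regular data (Theorem 3.5).

The penalization technique comes from [1, 6, 10], and the other tools are classical. To our knowledge, the new step is to apply a theorem of Choquet [5] on tangent cones to a limit of sublevel sets of penalty functions.

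Section 2 collects the notation and the tools. Section 3 treats necessary conditions and Section 4 the sufficient condition.

## 2. Notations and preliminaries

We work in $\mathbb R^\ell$ with the Euclidean norm and the closed unit ball $\mathbb B$, and put $a_+=\max\{a,0\}$. The convex hull, relative interior and polar cone of a set $Z$ are $\operatorname{co}Z$, $\operatorname{ri}Z$ and $Z^\circ$. For closed $Z$ and $z\in Z$, $T(z;Z)$ is the contingent cone and $\widehat N(z;Z)=T(z;Z)^\circ$ is the Fréchet normal cone. If $z$ is a nearest point of $Z$ to $u$, then $u-z\in\widehat N(z;Z)$. The Fréchet and limiting subdifferentials are $\widehat\partial$ and $\partial$. Limits of sets are taken in the Painlevé-Kuratowski sense.

**Proposition 2.1** ([17, Chapters 8–10]). *Let $\psi,\psi_1,\psi_2$, the function $\Psi$ and the mapping $G$ be locally Lipschitz.*

1. *The set $\partial\psi(x)$ is nonempty and bounded by any local Lipschitz constant, and $\partial\psi$ has a closed graph. Moreover $\widehat\partial\psi\subset\partial\psi$ and $\partial(t\psi)=t\,\partial\psi$ for $t\ge0$.*
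2. *If $x$ is a local minimizer of $\psi$, then $0\in\partial\psi(x)$.*
3. *$\partial(\psi_1+\psi_2)\subset\partial\psi_1+\partial\psi_2$ and $\widehat\partial\psi_1+\widehat\partial\psi_2\subset\widehat\partial(\psi_1+\psi_2)$.*
4. *$\partial(\Psi\circ G)(x)\subset\bigcup\{\partial\langle\omega,G\rangle(x):\omega\in\partial\Psi(G(x))\}$.*

The next three lemmas are known, and we include their short proofs. The first is a form of Choquet's theorem [5]; see also [3, Chapter 4].

**Lemma 2.2.** *If $B\subset\mathbb R^\ell$ is closed and nonempty, then $T(y;B)=-T(y;B)$ for all $y$ in a dense $G_\delta$ subset of $B$.*

*Proof.* Fix a countable base of open sets of the unit sphere. For $O$ in this base and $r\in\mathbb N$, let
$$B(O,r)=\Big\{y\in B:\ \exists z\in B,\ 0<\|z-y\|<\tfrac1r,\ \tfrac{z-y}{\|z-y\|}\in O\Big\}.$$
This set is open in $B$, so its boundary in $B$ is closed and nowhere dense. By Baire's theorem, the points on none of these boundaries form a dense $G_\delta$ set.

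Let $y$ be such a point, let $d\in T(y;B)$ be a unit vector, and let $-d\in O$. There are $z^k\in B\setminus\{y\}$ with $z^k\to y$ and $(y-z^k)/\|y-z^k\|\to-d$. Then $z^k\in B(O,r)$ for large $k$. So $y$ is in the closure of $B(O,r)$, and hence in $B(O,r)$. Since $O\ni-d$ and $r$ are arbitrary, $-d\in T(y;B)$. □

**Lemma 2.3** (cf. [17, 6.18]). *Let closed sets $Z_k$ converge to $B$, and let $y\in B$ and $v\in\widehat N(y;B)$. Along a subsequence, there are $z^k\in Z_k$ and $v^k\in\widehat N(z^k;Z_k)$ with $z^k\to y$ and $v^k\to v$.*

*Proof.* For $t>0$ let $z_{t,k}$ be a nearest point of $Z_k$ to $y+tv$. Since $\operatorname{dist}(y,Z_k)\to0$, these points have a cluster point $z_t\in B$ with $\|y+tv-z_t\|\le t\|v\|$. This means $\|z_t-y\|^2\le2t\langle v,z_t-y\rangle$. Hence $z_t\to y$ as $t\downarrow0$, and then $v\in\widehat N(y;B)$ gives $\|z_t-y\|=o(t)$. Now $(y+tv-z_{t,k})/t\in\widehat N(z_{t,k};Z_k)$. Take $t=1/j$ and increasing indices $k_j$ with $\|z_{t,k_j}-z_t\|\le t^2$. □

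**Lemma 2.4.** *Let $\psi$ and $q\ge0$ be locally Lipschitz, $Z=\{q=0\}$, $z\in Z$ and $v\in\widehat N(z;Z)$. If $\psi$ is constant on $Z$ near $z$, there are $x^k\to z$, $r_k>0$ and $v^k\in\partial(\psi+r_kq)(x^k)$ with $v^k\to v$ and $r_kq(x^k)\to0$.*

*Proof.* Fix $\varepsilon>0$ and put $\pi(u)=\psi(u)-\psi(z)-\langle v,u-z\rangle+\varepsilon\|u-z\|$. For some $\delta>0$, $\pi$ is positive on $Z\cap(z+\delta\mathbb B)\setminus\{z\}$. Let $u^r$ minimize $\pi+rq$ on $z+\delta\mathbb B$. Comparison with $z$ gives $0\le rq(u^r)\le-\pi(u^r)$.

As $r\to\infty$, every cluster point of $u^r$ therefore lies in $Z$ and satisfies $\pi\le0$. Thus $u^r\to z$ and $rq(u^r)\to0$. For large $r$ the point $u^r$ is interior to the ball, so $v\in\partial(\psi+rq)(u^r)+\varepsilon\mathbb B$. Take $\varepsilon=1/k$ and $r=r_k$ large. □

We consider the problem
$$\text{(MOP)}\qquad\min\ f(x)=(f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad g_j(x)\le0\ (j\in J),\quad h_s(x)=0\ (s\in K).$$
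Here $I=\{1,\dots,m\}$, $J=\{1,\dots,n\}$, $K=\{1,\dots,p\}$, and all functions are locally Lipschitz on $\mathbb R^\ell$. The feasible set is $S$. For $y\in S$, $J(y)$ is the set of active inequalities, and
$$F(y)=\{x\in S:f(x)=f(y)\},\qquad Q(y)=\{x\in S:f_i(x)\le f_i(y),\ i\in I\}.$$
We call $F(y)$ the *fibre* of $y$. The data are *regular at $y$* if $\partial=\widehat\partial$ at $y$ for all $f_i$ and all active $g_j$, and all $h_s$ are strictly differentiable at $y$.

**Definition 2.5.** A point $y\in S$ is *efficient* if $Q(y)=F(y)$. It is *properly efficient* if there is $M>0$ such that, whenever $x\in S$ and $f_i(x)<f_i(y)$, some $i'\in I$ satisfies $f_i(y)-f_i(x)\le M(f_{i'}(x)-f_{i'}(y))$. The *local* notions are obtained by intersecting $S$ with a neighbourhood of $y$.

Let $\Lambda(y)$ be the set of $\omega=(\lambda,\mu,\nu)\in\mathbb R^m_+\times\mathbb R^n_+\times\mathbb R^p$ with $\mu_j=0$ for $j\notin J(y)$. Put
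$$L_\omega=\sum_i\lambda_if_i+\sum_j\mu_jg_j+\sum_s\nu_sh_s,$$
$$\Delta(x,\omega)=\sum_i\lambda_i\partial f_i(x)+\sum_j\mu_j\partial g_j(x)+\sum_s\nu_s[\partial h_s(x)\cup\partial(-h_s)(x)],$$
and $\mathcal D(x;y)=\bigcup_{\omega\in\Lambda(y)}\Delta(x,\omega)$. By the sum rule,
$$\partial L_\omega(x)\subset\Delta\big(x,(\lambda,\mu,|\nu|)\big),\tag{1}$$
where $|\nu|$ is taken componentwise.

**Definition 2.6** ([6, 10]). A point $y\in S$ satisfies

1. the *SKKT condition* if $0\in\Delta(y,\omega)$ for some $\omega\in\Lambda(y)$ with all $\lambda_i>0$;
2. the *ASKKT condition* if there are $x^k\to y$, $\omega^k\in\Lambda(y)$ with all $\lambda_i^k\ge1$, and $v^k\in\Delta(x^k,\omega^k)$ with $v^k\to0$;
3. the *CCR* if $\operatorname{Lim\,sup}_{x\to y}\mathcal D(x;y)\subset\mathcal D(y;y)$.

**Remark 2.7.** In the CCR the active set is frozen at $y$ and $x$ may be infeasible, as in [2]. This is the form needed in the proof of [10, Theorem 3.11], since ASKKT sequences need not be feasible.

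For $y\in S$ define
$$\varphi_y(x)=\sum_i(f_i(x)-f_i(y)),\qquad\theta_y(x)=\sum_i(f_i(x)-f_i(y))_++\sum_jg_j(x)_++\sum_s|h_s(x)|.$$
These functions do not change when $y$ moves within a fibre, and $Q(y)=\{\theta_y=0\}$. The *critical cone* is
$$C(y)=\Big\{d:\ \liminf_{t\downarrow0}\theta_y(y+td)/t=0\Big\}.$$
For differentiable data it is the linearized cone of $Q(y)$. Since $\theta_y$ is locally Lipschitz,
$$T(y;Q(y))\subset C(y).\tag{2}$$
For $A\subset J(y)$ and $\rho>0$ put
$$P^A_\rho=\varphi_y+\sum_{j\in A}g_j+\rho\,\theta_y,\qquad P_\rho=P_\rho^\emptyset .$$

**Definition 2.8.** The *exact penalty inequality* holds at $y\in S$ if, for some $\rho>0$, $P_\rho\ge0$ near $y$. A sequence $x^k\to y$ is *improper* if $\varphi_y(x^k)<0$ and $\theta_y(x^k)/\varphi_y(x^k)\to0$.

The exact penalty inequality fails at $y$ if and only if an improper sequence converges to $y$.

**Lemma 2.9.** *Let $y\in S$, $A\subset J(y)$ and $\rho>0$.*

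(a) *Suppose $g_j(x)<0$ for all $j\notin J(y)$. Then each $v\in\partial P^A_\rho(x)$ belongs to $\partial L_\omega(x)$ for some $\omega\in\Lambda(y)$ of the form*
$$\lambda_i=1+\rho a_i,\qquad\mu_j=\chi_A(j)+\rho b_j,\qquad\nu_s=\rho c_s.$$
*Here $\chi_A$ is the characteristic function of $A$, the numbers $a_i,b_j$ are subgradients of $t\mapsto t_+$ at $f_i(x)-f_i(y)$ and $g_j(x)$, and $c_s$ is a subgradient of $t\mapsto|t|$ at $h_s(x)$.*

(b) *If $P^A_\rho\ge0$ near $y$, then the exact penalty inequality holds at $y$, and $y$ is locally properly efficient. Moreover $y$ is an SKKT point with $\mu_j>0$ for all $j\in A$.*

*Proof.* The function $P^A_\rho$ is the composition of a separable convex function with $(f,g,h)$, so (a) is the chain rule.

In (b), we have $P_{\rho+1}\ge P^A_\rho\ge0$ near $y$. For feasible $x$ near $y$ this gives
$$\sum_i(f_i(y)-f_i(x))_+\le(\rho+2)\sum_i(f_i(x)-f_i(y))_+ ,$$
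which is local proper efficiency with $M=m(\rho+2)$. Since $P^A_\rho(y)=0$, we also have $0\in\partial P^A_\rho(y)$. Now apply (a) and (1). □

## 3. Necessary conditions

**Definition 3.1.** A point $y\in S$ satisfies the *strict ASKKT condition* if for every $w\in C(y)^\circ$ there are $x^k\to y$, $\omega^k\in\Lambda(y)$ and $v^k\in\partial L_{\omega^k}(x^k)$ such that
$$v^k\to-w,\qquad\lambda^k_i\ge1\ \ (i\in I),\qquad\mu^k_j\ge1\ \ (j\in J(y)).$$

By (1), the choice $w=0$ already implies the ASKKT condition.

**Theorem 3.2.** *Let $\bar x$ be a local efficient solution, and let $U$ be an open neighbourhood of $\bar x$ in which $Q(\bar x)$ and $F:=F(\bar x)$ coincide.*

(a) *Let $y\in F\cap U$, and let $A(y)$ be the set of $j$ such that $g_j$ vanishes on $F$ near $y$. For every $v\in\widehat N(y;F)$ there are $x^k\to y$, $\omega^k\in\Lambda(y)$ and $v^k\in\partial L_{\omega^k}(x^k)$ such that $v^k\to v$, all $\lambda_i^k\ge1$, $\mu^k_j\ge1$ for $j\in A(y)$, and*
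$$\sum_i\lambda_i^k|f_i(x^k)-f_i(y)|+\sum_j\mu_j^k|g_j(x^k)|+\sum_s|\nu^k_sh_s(x^k)|\to0.\tag{3}$$

(b) *The strict ASKKT condition holds on a dense $G_\delta$ subset of $F\cap U$. In particular it holds at $\bar x$ if $\bar x$ is isolated in $F$.*

*Proof.* (a) Put $A=A(y)$. Apply Lemma 2.4 with $\psi=\varphi_y+\sum_{j\in A}g_j$ and $q=\theta_y$, and then Lemma 2.9(a) with $\rho=r_k$. The left side of (3) equals
$$\sum_i|f_i(x^k)-f_i(y)|+\sum_{j\in A}|g_j(x^k)|+r_k\theta_y(x^k),$$
which tends to zero.

(b) Each set $\{x\in F:g_j(x)<0\}$ is open in $F$, so its boundary in $F$ is closed and nowhere dense. Off these boundaries, $A(y)=J(y)$. By Lemma 2.2, there is a dense $G_\delta$ subset of $F\cap U$ on which $A(y)=J(y)$ and $\widehat N(y;F)$ is a subspace. At such a point, (2) gives $-C(y)^\circ\subset\widehat N(y;F)$, and (a) applies. □

Part (a) with $y=\bar x$ and $v=0$ contains [10, Theorem 3.4].

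**Example 3.3.** Let $f(x)=(x_2+x_1^3,-x_2)$ and $g_1(x)=x_1$ on $\mathbb R^2$. The origin is an SKKT point, so it also satisfies the ASKKT condition with approximate complementarity. However, the first component of $\nabla L_\omega$ is at least $\mu_1$, so the strict ASKKT condition fails. Since $F(0)=\{0\}$, Theorem 3.2 detects that the origin is not locally efficient. With $f(x)=(x_2,-x_2)$ instead, the origin is efficient and the strict condition still fails there. Thus (b) cannot be asserted on the whole fibre.

We now pass to exact conditions.

**Example 3.4.** Let $f(x)=(x^2,-|x|)$ on $\mathbb R$, without constraints. The origin is efficient, hence an ASKKT point. Since $\partial f_2(0)=\{-1,1\}$, we have $\mathcal D(0;0)=\mathbb R$, and the CCR holds. But $0\notin\lambda_1\{0\}+\lambda_2\{-1,1\}$ when $\lambda_2>0$. So Lemma 3.9 and Theorem 3.11 of [10] fail here. Their proofs add different subgradients of one function, which is justified when the subdifferentials are convex.

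Put $\widehat{\mathcal D}(y)=\bigcup_{\omega\in\Lambda(y)}\widehat\partial L_\omega(y)$. This is a convex cone, and it equals $\mathcal D(y;y)$ if the data are regular at $y$.

**Theorem 3.5.** *If $\bar x$ is an ASKKT point and $\operatorname{Lim\,sup}_{x\to\bar x}\mathcal D(x;\bar x)\subset\widehat{\mathcal D}(\bar x)$, then $\bar x$ is an SKKT point.*

*Proof.* Let $W=\widehat{\mathcal D}(\bar x)\cap(-\widehat{\mathcal D}(\bar x))$, which is a subspace. Let $\xi_i^k\in\partial f_i(x^k)$ be the subgradients occurring in $v^k$. Along a subsequence, $\xi^k_i\to\xi_i\in\partial f_i(\bar x)$. Both $\xi_i^k$ and $v^k-\xi_i^k$ lie in $\mathcal D(x^k;\bar x)$, so $\xi_i\in W$.

The set $\Omega$ of all $\omega\in\Lambda(\bar x)$ with $\widehat\partial L_\omega(\bar x)\cap W\ne\emptyset$ contains $0$ and is closed under addition. Hence some $\omega^0\in\Omega$ has a support $I_1=\{i:\lambda_i^0>0\}$ that contains the corresponding support of every element of $\Omega$.

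Take $w^0\in\widehat\partial L_{\omega^0}(\bar x)\cap W$. The vector $-w^0-\sum_{i\notin I_1}\xi_i$ lies in $W$, so it belongs to $\widehat\partial L_{\omega^1}(\bar x)$ for some $\omega^1\in\Omega$. Therefore
$$-\sum_{i\notin I_1}\xi_i\in\widehat\partial L_{\omega^0+\omega^1}(\bar x).$$
The objective weights of $\omega^0+\omega^1$ are positive exactly on $I_1$. Apply (1) and give weight $1$ to each $i\notin I_1$. □

To obtain more than multipliers, we introduce the following conditions.

**Definition 3.6.** Let $y\in S$. Let $\mathcal E(y)$ be the set of limits of sequences $v^k\in\partial L_{\omega^k}(x^k)$ with $x^k\to y$ and $\omega^k\in\Lambda(y)$. Let $\mathcal E_0(y)$ be the set of such limits for which $\{x^k\}$ is improper.

1. The *cone-separation regularity* (CSR) holds at $y$ if $\mathcal E(y)\cap\operatorname{co}C(y)=\{0\}$.
2. The *weak CSR* holds at $y$ if $\mathcal E_0(y)\cap\operatorname{co}C(y)\subset\{0\}$.
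3. The point $y$ is *degenerate* if $0\in\partial L_\omega(y)$ for some nonzero $\omega\in\Lambda(y)$ with $\lambda_i=0$ for at least one $i$.

Restricting the test sequences in (2) of this definition is in the spirit of pseudonormality [4]. Nondegeneracy is a condition of Mangasarian-Fromovitz type, and part (b) below is the usual argument for such conditions.

**Proposition 3.7.** (a) *The CSR implies the weak CSR. If the data are regular at $y$, the CCR at $y$ implies the CSR at $y$.*

(b) *If $y$ is locally efficient and not degenerate, then the weak CSR holds at $y$.*

*Proof.* (a) The first claim is clear. Let $d\in C(y)$, and take $t_k\downarrow0$ with $\theta_y(y+t_kd)=o(t_k)$. For $\xi\in\partial f_i(y)=\widehat\partial f_i(y)$,
$$t_k\langle\xi,d\rangle\le f_i(y+t_kd)-f_i(y)+o(t_k)\le o(t_k).$$
The same argument applies to the active $g_j$ and to $\pm h_s$. Thus $\mathcal D(y;y)\subset C(y)^\circ$. By (1) and the CCR, $\mathcal E(y)\subset C(y)^\circ$, and this cone meets $\operatorname{co}C(y)$ only at $0$.

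(b) It suffices to exclude improper sequences. If one exists, there are $x^k\to y$ with $P_k(x^k)<0$. Take a closed ball around $y$ in which $Q(y)=F(y)$ and $\varphi_y$ has a Lipschitz constant $\kappa>0$. Let $u^k$ minimize $P_k+2\kappa\|\cdot-x^k\|$ on this ball. For large $k$,
$$2\kappa\|u^k-x^k\|<-\varphi_y(u^k)\le\kappa\|u^k-x^k\|+\kappa\|x^k-y\|.$$
Hence $u^k\to y$ and $\varphi_y(u^k)<0$. Local efficiency gives $\theta_y(u^k)>0$.

For large $k$ there is $v^k\in\partial P_k(u^k)$ with $\|v^k\|\le2\kappa$. Let $\omega^k$ be given by Lemma 2.9(a). Since $\varphi_y(u^k)<0$, some $\lambda^k_i$ equals $1$. Since $\theta_y(u^k)>0$, we have $\|\omega^k\|\ge k$. Along a subsequence, $\omega^k/\|\omega^k\|$ converges to a unit vector $\bar\omega\in\Lambda(y)$ with some $\bar\lambda_i=0$. Near $y$, the sum rule gives $\partial L_\omega\subset\partial L_{\bar\omega}+\kappa'\|\omega-\bar\omega\|\mathbb B$ for a constant $\kappa'$. Dividing $v^k$ by $\|\omega^k\|$ and passing to the limit, we get $0\in\partial L_{\bar\omega}(y)$, a contradiction. □

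**Lemma 3.8.** *Let $y\in S$, $A\subset J(y)$, $\rho_k\to\infty$ and $\gamma_k<0$. Put $Z_k=\{P^A_{\rho_k}\le\gamma_k\}$, and suppose that $\operatorname{dist}(y,Z_k)\to0$.*

(a) *If $z^k\in Z_k$, $z^k\to y$, $v^k\in\widehat N(z^k;Z_k)$ and $v^k\to v$, then $v\in\mathcal E(y)$.*

(b) *There is a unit vector $d\in C(y)$ with $-d\in\mathcal E(y)$.*

*If $A=\emptyset$, both statements hold with $\mathcal E_0(y)$ in place of $\mathcal E(y)$.*

*Proof.* (a) For each $k$, apply Lemma 2.4 at $z^k$ with $\psi=0$ and $q=(P^A_{\rho_k}-\gamma_k)_+$. By the chain rule, we obtain $x^k$, $\tau_k\ge0$ and $\tilde v^k\in\tau_k\,\partial P^A_{\rho_k}(x^k)$ such that
$$\|x^k-z^k\|\le1/k,\qquad\|\tilde v^k-v^k\|\le1/k,\qquad P^A_{\rho_k}(x^k)<0.$$
The last inequality can be arranged by continuity, because $\gamma_k<0$. By Lemma 2.9(a), for large $k$ we have $\tilde v^k\in\partial L_{\omega^k}(x^k)$ with $\omega^k\in\Lambda(y)$. Hence $v\in\mathcal E(y)$. If $A=\emptyset$, then $0\le\rho_k\theta_y(x^k)<-\varphi_y(x^k)$, so $\{x^k\}$ is improper.

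(b) Let $z^k$ be a nearest point of $Z_k$ to $y$. As $P^A_{\rho_k}(y)=0$, the numbers $t_k=\|z^k-y\|$ are positive, and they tend to zero. Along a subsequence, $d^k=(z^k-y)/t_k\to d$. If $\kappa$ is a local Lipschitz constant of $\varphi_y+\sum_{j\in A}g_j$, then $\rho_k\theta_y(z^k)\le\kappa t_k$. Thus $\theta_y(y+t_kd)=o(t_k)$, and $d\in C(y)$. Finally $-d^k\in\widehat N(z^k;Z_k)$, so (a) applies. □

We can now prove the main result.

**Theorem 3.9.** *For a local efficient solution $\bar x$ of* (MOP)*, the following are equivalent.*

(i) *The weak CSR holds at every point of $F(\bar x)$ in some neighbourhood of $\bar x$.*

(ii) *The exact penalty inequality holds at $\bar x$.*

*In this case $\bar x$ is locally properly efficient and is an SKKT point.*

*Proof.* Write $F=F(\bar x)$ and $Q=Q(\bar x)$. The last assertion is Lemma 2.9(b). If (ii) holds, no improper sequence converges to a point $y\in F$ near $\bar x$. Then $\mathcal E_0(y)=\emptyset$, and (i) follows.

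Assume (i). Choose an open neighbourhood $U$ of $\bar x$ such that $Q\cap U=F\cap U$ and the weak CSR holds on this set. Suppose that (ii) fails. Then there are $x^k\to\bar x$ with $\gamma_k:=P_k(x^k)<0$. Put $Z_k=\{P_k\le\gamma_k\}$.

*Step 1: a limit set.* Every sequence of closed sets that does not escape to infinity has a convergent subsequence [17, Theorem 4.18]. So, along a subsequence, $Z_k$ converges to a closed set $B$ containing $\bar x$. On $Z_k$ we have $\theta_{\bar x}\le-\varphi_{\bar x}/k$. Therefore $B\subset Q$.

*Step 2: a point with a symmetric tangent cone.* By Lemma 2.2 there is $y\in B\cap U$ with $T(y;B)=-T(y;B)$. Then $V=\operatorname{co}T(y;B)$ is a subspace, and $\widehat N(y;B)=V^\perp$.

Since $y\in F$, the functions $P_k$ are the same for $y$ as for $\bar x$, and $Q(y)=Q$. Also $\operatorname{dist}(y,Z_k)\to0$. So Lemma 3.8 applies at $y$ with $A=\emptyset$, also along subsequences. From $B\subset Q$ and (2), and from Lemmas 2.3 and 3.8(a), we obtain
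$$V\subset\operatorname{co}C(y),\qquad V^\perp\subset\mathcal E_0(y).\tag{4}$$

*Step 3: the contradiction.* By Lemma 3.8(b) there is a unit vector $d\in C(y)$ with $-d\in\mathcal E_0(y)$. Write $d=d'+d''$ with $d'\in V$ and $d''\in V^\perp$.

By (4), the vector $d''=d+(-d')$ belongs to both $\mathcal E_0(y)$ and the convex cone $\operatorname{co}C(y)$. The weak CSR at $y$ gives $d''=0$. Then $-d\in V\subset\operatorname{co}C(y)$. Since also $-d\in\mathcal E_0(y)$, the weak CSR gives $d=0$, a contradiction. □

**Corollary 3.10.** *Let $\bar x$ be a local efficient solution. Suppose that the CSR holds at every degenerate point of $F(\bar x)$ near $\bar x$. Then $\bar x$ satisfies the exact penalty inequality, is locally properly efficient, and is an SKKT point. At those degenerate points where the data are regular, it suffices to verify the CCR.*

*Proof.* All points of $F(\bar x)$ near $\bar x$ are locally efficient. Apply Proposition 3.7 and Theorem 3.9. □

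Affine data satisfy the CCR everywhere, so the next corollary extends Isermann's theorem [12] for bounded feasible sets.

**Corollary 3.11.** *If $S$ is compact, $\bar x$ is efficient, and the weak CSR holds on $F(\bar x)$, then $\bar x$ is properly efficient.*

*Proof.* By Theorem 3.9 and compactness, a single $P_\rho$ is nonnegative on an open set $U\supset F(\bar x)$. On the compact set $S\setminus U$ the function $\theta_{\bar x}$ is positive. Hence $P_\rho\ge0$ on $S$ for a larger $\rho$. Conclude as in Lemma 2.9(b). □

The following polynomial examples compare the hypotheses.

**Example 3.12** (the CSR is strictly weaker than the CCR). On $\mathbb R^3$ let
$$f(x)=(x_3,-x_3),\qquad g_1(x)=x_1,\qquad g_2(x)=(x_1+x_2)(x_1^2+x_2^2).$$
The origin is efficient, and $C(0)=\{d:d_1\le0,\ d_3=0\}$. The first two partial derivatives of $g_2$ are $2x_1^2+(x_1+x_2)^2$ and $2x_2^2+(x_1+x_2)^2$. Hence $\mathcal E(0)\subset\{v:0\le v_2\le5v_1\}$, and the CSR holds at $0$. At every other point of $F(0)$ at most one inequality is active, and its gradient is nonzero and orthogonal to $e_3$. So the CCR holds there, and the CSR holds on the whole fibre.

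Three other conditions fail at the origin.

- The CCR fails, since $(1,3,0)=t^{-2}\nabla g_2(te_2)$ is not in $\mathcal D(0;0)=\mathbb R_+\times\{0\}\times\mathbb R$.
- The generalized Guignard condition of [13] fails, since it would imply $C(0)\subset\operatorname{cl}\operatorname{co}T(0;S)$, whereas $e_2\in C(0)$ and $S\subset\{x_1+x_2\le0\}$.
- The error bound $\operatorname{dist}(\cdot,Q(0))\le\kappa\theta_0$ fails, since $\theta_0(te_2)=t^3$ and $\operatorname{dist}(te_2,Q(0))\ge t/\sqrt2$ for $t>0$.

**Example 3.13** (regularity at $\bar x$ alone is not enough). On $\mathbb R^2$ let $f(x)=(x_2^2,x_2)$, $g_1(x)=x_1$ and $g_2(x)=x_1^3-x_2$. The origin is efficient. The CCR holds there, because $\mathcal D(x;0)\subset\mathbb R_+\times\mathbb R=\mathcal D(0;0)$. At the feasible points $(-t,-t^3)$, $t>0$, we have $f=(t^6,-t^3)$. So the origin is not locally properly efficient.

**Example 3.14** (Abadie's condition along the fibre is not enough). On $\mathbb R^2$ put $\sigma(x)=x_1+x_2^2$, $f=(-\sigma,\ x_2^2\sigma)$ and $g_1(x)=x_1$. Then $Q(0)=F(0)=\{\sigma=0\}$. At every point $y$ of this parabola, $C(y)=\nabla\sigma(y)^\perp=T(y;Q(0))$. Nevertheless $f(0,t)=(-t^2,t^4)$, so the origin is not locally properly efficient.

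**Remark 3.15.** The CSR is demanding at a local efficient solution $y$ that is isolated in its fibre, and so is the CCR for regular data. Indeed, Theorem 3.2(a) gives $\mathcal E(y)=\mathbb R^\ell$ there, so the CSR forces $C(y)=\{0\}$. This is why Corollary 3.10 asks for it only at degenerate points, and Theorem 3.9 only along improper sequences.

## 4. Sufficient condition

In the next theorem efficiency is not assumed, and regularity is needed at one point only.

**Theorem 4.1.** *Suppose that $\bar x\in S$ satisfies the strict ASKKT condition and the CSR. Then the exact penalty inequality holds at $\bar x$, and $\bar x$ is locally properly efficient. Moreover, $\bar x$ is an SKKT point with $\mu_j>0$ for every $j\in J(\bar x)$.*

*Proof.* Put $H=\operatorname{co}C(\bar x)$ and $H^*=-C(\bar x)^\circ$. The strict ASKKT condition gives $H^*\subset\mathcal E(\bar x)$. By the CSR, $H\cap H^*=\{0\}$.

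The relative interiors of $H$ and $H^*$ intersect. Otherwise, by [16, Theorem 11.3], some $u\ne0$ would satisfy $\langle u,\cdot\rangle\ge0$ on $H$ and $\langle u,\cdot\rangle\le0$ on $H^*$. The first inequality gives $u\in H^*$, and the second then gives $\|u\|^2\le0$, which is impossible. Hence $0\in\operatorname{ri}H$, so $H$ is a subspace.

Let $A=J(\bar x)$, and suppose that no $P^A_\rho$ is nonnegative near $\bar x$. Choose $x^k\to\bar x$ with $\gamma_k:=P^A_k(x^k)<0$. Lemma 3.8(b) gives a unit vector $d\in H$ with $-d\in\mathcal E(\bar x)$. Since $-d\in H$, this contradicts the CSR. Lemma 2.9(b) completes the proof. □

The ASKKT condition cannot replace the strict one. In the first problem of Example 3.3 the CCR holds at the origin, since $\mathcal D(x;0)\subset\mathbb R_+\times\mathbb R=\mathcal D(0;0)$, but the origin is not locally efficient.

Combining Theorems 3.2(b) and 4.1 gives a nonsmooth multiobjective version of the strict complementarity theorem of Goldman and Tucker [9].

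**Corollary 4.2.** *Let $\bar x$ be a local efficient solution, and let the CSR hold at all points of $F(\bar x)$ near $\bar x$. Then $\bar x$ is a limit of points of $F(\bar x)$ that satisfy the SKKT condition with a positive multiplier for every active inequality.*

**Corollary 4.3.** *Let the data be continuously differentiable, and let the CSR (for instance, the CCR) hold at $\bar x\in S$. If the ASKKT condition holds at $\bar x$ with $\mu^k_j\ge1$ for all $j\in J(\bar x)$, then $\bar x$ is locally properly efficient. If $J(\bar x)=\emptyset$, then the ASKKT condition, the SKKT condition, local efficiency and local proper efficiency are equivalent at $\bar x$.*

*Proof.* After changing signs in $\nu^k$, we have $\nabla L_{\omega^k}(x^k)\to0$. By Farkas' lemma, each $w\in C(\bar x)^\circ$ equals $\nabla L_{\bar\omega}(\bar x)$ for some $\bar\omega\in\Lambda(\bar x)$. The multipliers $(1+\|\bar\omega\|)\omega^k-\bar\omega$ then satisfy Definition 3.1 for $w$, and Theorem 4.1 applies.

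If $J(\bar x)=\emptyset$, this shows that the ASKKT condition implies the other three properties. Conversely, an SKKT point is an ASKKT point by scaling the multipliers. A locally properly efficient point is locally efficient, and hence an ASKKT point by Theorem 3.2(a). □

## References

[1] R. Andreani, G. Haeser, J. M. Martínez: *On sequential optimality conditions for smooth constrained optimization*, Optimization 60 (2011) 627–641.

[2] R. Andreani, J. M. Martínez, A. Ramos, P. J. S. Silva: *A cone-continuity constraint qualification and algorithmic consequences*, SIAM J. Optimization 26 (2016) 96–110.

[3] J.-P. Aubin, H. Frankowska: *Set-Valued Analysis*, Birkhäuser, Boston (1990).

[4] D. P. Bertsekas, A. E. Ozdaglar: *Pseudonormality and a Lagrange multiplier theory for constrained optimization*, J. Optimization Theory Appl. 114 (2002) 287–343.

[5] G. Choquet: *Convergences*, Ann. Univ. Grenoble 23 (1947–48) 57–112.

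[6] M. Feng, S. Li: *An approximate strong KKT condition for multiobjective optimization*, TOP 26 (2018) 489–509.

[7] A. M. Geoffrion: *Proper efficiency and the theory of vector maximization*, J. Math. Analysis Appl. 22 (1968) 618–630.

[8] G. Giorgi, B. Jiménez, V. Novo: *Approximate Karush-Kuhn-Tucker condition in multiobjective optimization*, J. Optimization Theory Appl. 171 (2016) 70–89.

[9] A. J. Goldman, A. W. Tucker: *Theory of linear programming*, in: *Linear Inequalities and Related Systems*, Princeton University Press, Princeton (1956) 53–97.

[10] M. Golestani: *Approximate solutions to nonsmooth multiobjective programming problems*, Minimax Theory Appl. 7 (2022) 119–130.

[11] X. X. Huang, X. Q. Yang: *On characterizations of proper efficiency for nonconvex multiobjective optimization*, J. Global Optimization 23 (2002) 213–231.

[12] H. Isermann: *Proper efficiency and the linear vector maximum problem*, Operations Research 22 (1974) 189–191.

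[13] T. Maeda: *Constraint qualifications in multiobjective optimization problems: differentiable case*, J. Optimization Theory Appl. 80 (1994) 483–500.

[14] J. K. Maurya, S. K. Mishra: *Strong complementary approximate Karush-Kuhn-Tucker conditions for multiobjective optimization problems*, Yugoslav J. Operations Research 32 (2022) 219–234.

[15] P. Mehlitz: *Asymptotic stationarity and regularity for nonsmooth optimization problems*, J. Nonsmooth Analysis Optimization 1 (2020); arXiv:2006.09734.

[16] R. T. Rockafellar: *Convex Analysis*, Princeton University Press, Princeton (1970).

[17] R. T. Rockafellar, R. J.-B. Wets: *Variational Analysis*, Springer, Berlin (1998).

[18] N. V. Tuyen, J.-C. Yao, C.-F. Wen: *A note on approximate Karush-Kuhn-Tucker conditions in locally Lipschitz multiobjective optimization*, Optimization Letters 13 (2019) 163–174.
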